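\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Maj}{Maj}

\title{Concave Action Values in Reinforcement Learning:\\
a $(\log S)^H$ Law for Planning and a Barrier for Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning with continuous actions, the action value is often assumed to be concave in the action. With one stage, this makes the sample complexity polynomial in the action dimension $d$. With $H$ stages, the estimated action values are only approximately concave, and known optimizers multiply the error by a power of $d$ at every stage. We develop an algorithm for which this factor is $O(\sqrt{\log S})$, where $S$ is the number of states, whenever the optimal action value is smooth and strongly concave. The algorithm uses the observed next states to learn the covariance of its own perturbations. Given a simulator, it needs $\mathrm{poly}(S,d)\,O(\log S)^H\,\tilde O(\epsilon^{-2})$ samples. We prove that the base $\log S$ is optimal for every fixed condition number above one, and that discounted problems stop being polynomial at a discount factor of order $1/\sqrt{\log S}$. Finally, when the action values of \emph{all} policies are concave, a simulator gives polynomial complexity, but we show that online learning can require $2^H$ episodes.
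\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) describe sequential problems in which a decision affects both the current reward and the next state. For finitely many states and actions, the number of samples needed to learn a good policy is well understood, and it is linear in the number of actions \citep{azar}. In control and operations, however, an action is a vector in $\R^d$, and discretizing it has a cost exponential in $d$.

A common remedy is to assume that the action value is concave in the action. Think of a firm that prices $d$ products in a market with $S$ regimes, where the prices influence the next regime and long-run profit is concave in the prices. The assumption is built into normalized advantage functions \citep{gu} and input convex networks \citep{amos}. Conditions of this kind also underlie global guarantees for policy gradient methods \citep{bhandari,ju}.

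In this paper, we ask whether concavity makes such problems statistically tractable. The assumption has two natural forms, and each raises a question. If only the optimal action value $Q^*$ is concave, then the function maximized by the learner is not, because it contains an estimate of future values. How fast must the resulting error grow with the horizon? If the action value $Q^\pi$ of every policy is concave, rollouts from a simulator avoid this difficulty. Can the simulator be replaced by online exploration? To our knowledge, the published literature answers neither question.

\textbf{Prior Work.} With one stage, our problem is stochastic zeroth-order concave maximization, which needs $\mathrm{poly}(d)\,\tilde O(\epsilon^{-2})$ samples \citep{agarwal,fokkema}. Polynomial dependence on $d$ persists when there is a context that the actions do not affect \citep{lch,akhavan}. For MDPs that are merely Lipschitz, $d$ enters the exponent of the rate \citep{sinclair}.

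A second line of work maximizes a function that lies within $\eta$ of a concave one. Accuracy $O(d\eta)$ is attainable with polynomially many queries \citep{belloni}, and for arbitrary perturbations a loss polynomial in $d$ is unavoidable \citep{singer,risteski}. Inside backward induction this loss is paid at every stage. Known tools therefore give a sample complexity of order $d^{O(H)}$.

A third line concerns linear action values. If only $Q^*$ is linear, exponentially many samples may be needed \citep{was,wwk}. These constructions have exponentially many states, and they must: with few states $V^*$ is linear too, and the problem is polynomial \citep{du}. If every $Q^\pi$ is linear, polynomially many online episodes suffice \citep{wgs}. The policy gradient theory of \citet{bhandari} sets exploration aside by assuming an exploratory restart distribution.

\textbf{Main results and contributions.} Suppose that $Q^*$ is smooth and strongly concave in the action, with a fixed condition number $\kappa>1$. We give a Bellman backup that multiplies the error by $O(\sqrt{\log S})$, with no dependence on $d$ and no regularity assumption on the transitions (Proposition~\ref{prop}). This replaces $d^{O(H)}$ by $\mathrm{poly}(S,d)\,O(\log S)^H$ (Theorem~\ref{thm:up}). A matching lower bound shows that no algorithm has a base of smaller order (Theorem~\ref{thm:low}). For example, when $d=S$ and the accuracy is a small constant, the sample complexity is polynomial in $S$ exactly when $H=O(\log S/\log\log S)$. For discounted problems, we locate the end of polynomial complexity at $\gamma\asymp1/\sqrt{\log S}$ (Theorem~\ref{thm:disc}).

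We answer the second question in the negative (Theorem~\ref{thm:online}). There are MDPs with $S$ and $d$ polynomial in $H$, and with every $Q^\pi$ concave, that require $2^H$ online episodes. The same class is learnable from polynomially many simulator queries. Hence the theorem of \citet{wgs} has no concave analogue, even with few states.

\section{Problem Formulation}

The MDP has a state space $\mathcal S$ of size $S\ge2$, stages $h=1,\dots,H$, and a known initial state $s_1$. Unless stated otherwise, the action set is $\cA=\{a\in\R^d:\|a\|\le2\}$, where $\|\cdot\|$ is the Euclidean norm. Action $a$ in state $s$ at stage $h$ yields a reward $R$ with mean $r_h(s,a)$ and a next state $s'\sim P_h(\cdot|s,a)$. All maps are measurable. A policy $\pi$ assigns a distribution over $\cA$ to each pair $(h,s)$. With $V^\pi_{H+1}=V^*_{H+1}=0$, define
\begin{align*}
Q_h^\pi(s,a)&=r_h(s,a)+\E\,V^\pi_{h+1}(s'), & V_h^\pi(s)&=\E_{a\sim\pi_h(s)}Q_h^\pi(s,a),\\
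Q_h^*(s,a)&=r_h(s,a)+\E\,V^*_{h+1}(s'), & V_h^*(s)&=\sup_{a\in\cA}Q_h^*(s,a).
\end{align*}

\textbf{Sample complexity.} A simulator answers any query $(h,s,a)$ with a fresh sample $(R,s')$. A policy is $\epsilon$-optimal if $V_1^*(s_1)-V_1^\pi(s_1)\le\epsilon$. An algorithm \emph{succeeds} on a class of MDPs if, on every member, it returns an $\epsilon$-optimal policy with probability at least $2/3$. We write $N^*$ for the smallest query budget with which an adaptive, randomized algorithm succeeds on the class defined next.

\subsection{Assumptions}

\begin{assumption}[Smoothness and strong concavity]\label{a1}
For all $h$ and $s$, the function $Q_h^*(s,\cdot)$ is twice continuously differentiable and $-\kappa I\preceq\nabla_a^2Q_h^*(s,a)\preceq-I$ on $\cA$.
\end{assumption}

This restricts only the sum of the reward and the optimal continuation value. Neither term has to be concave or continuous. The next assumption leaves room to perturb an action near the optimum.

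\begin{assumption}[Interior maximizer]\label{a2}
For all $h$ and $s$, the maximizer of $Q_h^*(s,\cdot)$ has norm at most one.
\end{assumption}

The last assumption fixes the scale of the values and of the noise.

\begin{assumption}[Scale]\label{a3}
$|V_h^*(s)|\le1$ for all $h$ and $s$, and every reward has variance at most one.
\end{assumption}

The learner knows $S,d,H$ and $\kappa>1$. The symbols $c_\kappa$ and $C_\kappa$ denote positive constants that depend only on $\kappa$. Throughout,
\[
L=10\ln S,\qquad \Lambda=42\kappa^2\sqrt L .
\]

\section{Our Algorithm}

The algorithm proceeds backward through the stages, and each backup has two parts. An outer loop climbs the action value with estimated gradients. An inner loop chooses the perturbations so that errors in the continuation values have little effect on these estimates.

\textbf{Stochastic approximation at each state.} We run a separate recursion in the style of \citet{kw} at every state, as \citet{lch} do in every bin of contexts. Fix $(h,s)$, and let $U\in\R^S$ be within $\eta$ of $V^*_{h+1}$ in every coordinate. Take a radius $\nu$, a positive definite matrix $W$ of trace one, and $Z\sim N(0,I)$. Querying $a+\nu W^{1/2}Z$ gives the Gaussian smoothing estimate \citep{nesterov}
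\[
\nu^{-1}\big(R+U(s')\big)W^{-1/2}Z .
\]
If $U=V^*_{h+1}$, its mean is within $O(\kappa\nu)$ of $\nabla_aQ_h^*(s,a)$ for every such $W$. The error in $U$ adds a bias. With the usual choice $W=I/d$, this bias can be of order $\eta\sqrt d/\nu$ even with two states. To see this, let $s'=\mathrm{sign}(Z_1)$ and $U(s')-V^*_{h+1}(s')=\eta s'$.

\textbf{Learning the covariance.} In that example the first coordinate should be perturbed more, and the next states alone reveal this. Given $n$ perturbations, let $n_x$ be the number that led to state $x$, and let $\bar Z_x$ be the average of their vectors $Z$. Put
\begin{equation}\label{eq:CB}
C=\sum_{x:\,n_x>0}\frac{n_x}{n}\bar Z_x\bar Z_x^T,\qquad B=W^{-1/2}CW^{-1/2}.
\end{equation}
Along a unit vector $v$, the error in $U$ moves the averaged estimate by at most $(\eta/\nu)\sqrt{v^TBv}$. A next state carries at most $\ln S$ nats of information, and as a result $\tr(WB)=\tr C=O(\log S)$. So $B$ is small on average over the directions that $W$ favors.

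We would like $W$ to favor the directions in which $B$ is large. Changing $W$ can change $C$ unpredictably, so we treat the choice of $W$ as an online learning problem and average the resulting estimates. In Algorithm~\ref{alg:one}, $\mathcal D=\{X\succeq0:\tr X=1\}$, $\mathcal B$ is the unit ball, and $\Pi$ is the Euclidean or Frobenius projection. Algorithm~\ref{alg:all} applies this backup to all states.

\begin{algorithm}[ht]
\caption{Backup at one state}\label{alg:one}
\begin{algorithmic}
\STATE Input: $(h,s)$, a vector $U\in\R^S$, and $\eta,\delta\in(0,1]$
\STATE Set $\nu=(\eta\sqrt L/\kappa)^{1/2}$, \ $J=\lceil\kappa\ln(2/\eta)\rceil$, \ $n=Sd+\lceil77\kappa^2J/(\delta\eta^2)\rceil$, \ $a_0=0$
\FOR{$j=0,\dots,J-1$}
\STATE $X_1\gets I/d$
\FOR{$t=1,\dots,d^2$}
\STATE $W_t\gets(X_t+I/d)/2$; draw independent $Z_1,\dots,Z_n\sim N(0,I)$
\STATE Query the actions $\Pi_\cA(a_j+\nu W_t^{1/2}Z_i)$ and observe $(R_i,s_i')$, $i=1,\dots,n$
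\STATE $g_t\gets\frac1{n\nu}\sum_i(R_i+U(s_i'))W_t^{-1/2}Z_i$
\STATE Form $C_t,B_t$ by \eqref{eq:CB}; \ $X_{t+1}\gets\Pi_{\mathcal D}\big(X_t+B_t/(2d^2L)\big)$
\ENDFOR
\STATE $\bar g\gets d^{-2}\sum_tg_t$; \ $a_{j+1}\gets\Pi_{\mathcal B}(a_j+\bar g/\kappa)$
\ENDFOR
\STATE Query $\hat a=a_J$ another $n$ times; return $\hat a$ and the average $\hat v$ of $R+U(s')$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Backward induction}\label{alg:all}
\begin{algorithmic}
\STATE Input: $\epsilon\in(0,1]$. Set $\eta_h=\frac\epsilon2\Lambda^{1-h}$ and $\hat V_{H+1}=0$
\FOR{$h=H,\dots,1$ and every $s\in\mathcal S$}
\STATE $(\hat\pi_h(s),\hat V_h(s))\gets$ Algorithm~\ref{alg:one} with $U=\hat V_{h+1}$, $\eta=\eta_{h+1}$, $\delta=1/(3SH)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The matrix $C$ is the statistic of sliced inverse regression \citep{sir}. The bound on its trace is an empirical version of the Fisher information bound for quantized Gaussian samples \citep{barnes}. The update of $X_t$ is online gradient ascent \citep{zinkevich}. It takes one eigendecomposition, so the running time is polynomial in the number of queries.
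\end{remark}

\section{Analysis of the Sample Complexity}

We first state the guarantee for one backup, then combine the stages, and finally show that the outcome is optimal. All proofs are in the appendix.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, let $\|U-V^*_{h+1}\|_\infty\le\eta$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:one} satisfies
\[
V_h^*(s)-Q_h^*(s,\hat a)\le\Lambda\eta,\qquad|\hat v-V_h^*(s)|\le\Lambda\eta .
\]
\end{proposition}

The regret bound of the inner loop turns the inequalities $\tr(W_tB_t)\le L$ into the matrix inequality $d^{-2}\sum_tB_t\preceq4LI$. The gradient error is then $O(\kappa\nu+\eta\sqrt L/\nu)$, and our radius balances the two terms. The lower bounds for approximately concave functions do not apply, because our perturbation factors through an observed variable with $S$ values.

\begin{theorem}\label{thm:up}
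Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg:all} succeeds, and it makes at most
\[
S^2d^3\,(C_\kappa\ln S)^{H+1}\,\epsilon^{-2}\ln^2(2/\epsilon)
\]
queries.
\end{theorem}

The power of $d$ does not depend on the horizon. The factor $\log S$ per stage is a property of the problem.

\begin{theorem}\label{thm:low}
Let $\kappa>1$, $H\ge2$, $S\ge C_\kappa$, $\epsilon\le c_\kappa$ and $D=\min\{d,\lfloor S^{1/11}\rfloor\}$. Then
\[
N^*+1\ \ge\ \frac18\min\left\{(c_\kappa\ln S)^{H-1}\epsilon^{-2},\ \exp\Big(\frac{D}{2\ln^2S}\Big)\right\}.
\]
This holds even if the learner knows the transition probabilities.
\end{theorem}

To compare the two bounds, fix $\kappa$ and a small $\epsilon$, and let $d=S$ and $\ln S\le H\le S^{1/12}$. The polynomial factors are then absorbed into the base, and
\[
(N^*)^{1/H}=\Theta(\log S).
\]

The lower bound has three steps. First, we build a transition that records $m\asymp\log S$ noisy signs of the action. The value of the next state is their majority vote, taken relative to a hidden vector $\theta$. Majority amplifies a small correlation by about $\sqrt m$, so values of size $\eta$ create a slope of size $\eta\sqrt m$ in the direction $\theta$. Second, where the vote saturates, the reward continues this slope. This keeps $Q^*$ concave, and it changes the reward only on actions that are exponentially unlikely to be guessed. Third, the heights of the resulting peaks encode the votes needed by the previous stage.

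Hiding a direction behind geometrically shrinking values is the scheme of \citet{was}. The new element is a transition that achieves the optimal shrinkage with few states.

\section{Extension to Discounting and to Online Access}

\textbf{Discounted problems.} Consider a stationary MDP with discount factor $\gamma\in(0,1)$, and impose Assumptions~\ref{a1}--\ref{a3} on its functions $Q^*$ and $V^*$. A backup now multiplies the error by $\gamma\Lambda$. There is no terminal stage at which the values are known, so the question is whether errors contract.

\begin{theorem}\label{thm:disc}
Let $\kappa>1$, and let $D$ be as in Theorem~\ref{thm:low}.
\begin{description}
\item[(1)] If $\gamma\le1/(2\Lambda)$, an algorithm succeeds with $S^2d^3\epsilon^{-2}\,\mathrm{poly}(\kappa,\ln S,\ln(2/\epsilon))$ queries.
\item[(2)] If $\gamma\ge C_\kappa/\sqrt{\ln S}$, $S\ge C_\kappa$ and $\epsilon\le c_\kappa$, every algorithm that succeeds needs at least $\frac14\exp(D/(2\ln^2S))-1$ queries, even with known transitions and noiseless rewards.
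\end{description}
\end{theorem}

The two conditions on $\gamma$ differ by a factor that depends only on $\kappa$. In particular, no algorithm is polynomial in $S$ and $d$ for any fixed $\gamma>0$, although $\gamma=0$ is an ordinary concave bandit problem.

\textbf{Concavity for all policies.} We now replace Assumptions~\ref{a1}--\ref{a3} by the second form of concavity.

\begin{assumption}[All policies]\label{a4}
The action set is a known compact convex subset of $\R^d$, rewards lie in $[-1,1]$, and $Q_h^\pi(s,\cdot)$ is concave for all $\pi$, $h$ and $s$.
\end{assumption}

An \emph{online} algorithm has no simulator. It plays episodes of $H$ stages from $s_1$, and it may choose each action using everything observed so far.

\begin{theorem}\label{thm:online}
\begin{description}
\item[(1)] Under Assumption~\ref{a4}, an algorithm with a simulator succeeds with $\mathrm{poly}(S,d,H,1/\epsilon)$ queries.
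\item[(2)] For every large enough $H$, there is a class of MDPs satisfying Assumption~\ref{a4}, with $d=O(H^{10})$, $S=d+2$, a common action set and noiseless rewards, on which every online algorithm needs at least $2^H$ episodes to succeed with $\epsilon=1/4$.
\end{description}
\end{theorem}

Part (1) combines known results, and the contribution is part (2). As in \citet{wwk}, an uninformed learner is absorbed before it reaches the last stage, while a hidden action survives. The difficulty is to hide this action under \emph{every} continuation policy. We arrange that only a sparse hidden set of states can have a large value. Every attainable value vector then has a small average, and a small penalty restores concavity for all of them at once. A bonus for survival does not have a small average, so the learner cannot rely on concavity after adding it.

\section{Conclusion and Future Work}

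For smooth, strongly concave optimal action values, we have determined the growth of the sample complexity with the horizon: each stage costs a factor of order $\log S$. We have also located the critical discount factor, and shown that concavity for all policies does not make online exploration tractable.

Several questions remain. Our bounds do not match in their polynomial factors or in their dependence on $\kappa$, and the lower bounds have large constants. The instances of Theorem~\ref{thm:online} have nonsmooth action values and use a polytope with exponentially many vertices. We do not know whether online learning stays hard when every $Q^\pi$ is smooth and strongly concave on a ball.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}

Lemma~\ref{l:trace} bounds the trace of $C$, and Lemma~\ref{l:grad} deduces the accuracy of one gradient estimate. The proposition then follows from the contraction of gradient ascent.

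Write $f=Q_h^*(s,\cdot)$ and $U^*=V^*_{h+1}$, and let $a^*$ maximize $f$. About $U^*$ we use only that $\|U^*\|_\infty\le1$, that $\|U-U^*\|_\infty\le\eta$, and that $R+U^*(s')$ has mean $f(a)$ at action $a$. Since $\nabla f(a^*)=0$ and $\|a-a^*\|\le3$ on $\cA$, we have $\|\nabla f\|\le3\kappa$ and $|f|\le1+4.5\kappa$ there. Hence, at every action,
\begin{equation}\label{eq:mom}
\mathrm{Var}\big(R+U^*(s')\big)\le4,\qquad \E\big(R+U^*(s')\big)^2\le36\kappa^2 .
\end{equation}

\begin{lemma}[Grouped Gaussian means]\label{l:trace}
Let $Z_1,\dots,Z_n\sim N(0,I_d)$ be independent, with $n\ge Sd$. With probability at least $1-2^{-n}$, the matrix $C$ in \eqref{eq:CB} has trace at most $L$ for every assignment of states to the indices $1,\dots,n$.
\end{lemma}

\textbf{Proof of Lemma~\ref{l:trace}.} For a fixed assignment, the vectors $\sqrt{n_x}\bar Z_x$ are independent standard Gaussians. So $n\tr C$ is chi-squared with at most $Sd\le n$ degrees of freedom, and $\E e^{n\tr C/4}\le2^{n/2}$. There are $S^n$ assignments. By Markov's inequality and a union bound, the failure probability is at most $S^n2^{n/2}e^{-nL/4}\le S^{-n}\le2^{-n}$. \hfill$\Box$

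\begin{lemma}[Gradient error]\label{l:grad}
Condition on the history before outer iteration $j$. With probability at least $1-73\kappa^2/(n\eta^2)$,
\[
\|\bar g-\nabla f(a_j)\|\le8(\kappa\eta\sqrt L)^{1/2}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{l:grad}.} Let $g_t^*$ be computed from the same samples as $g_t$, with $U^*$ in place of $U$. Let $m_t$ be its conditional mean given the history before inner round $t$. We bound $g_t-g_t^*$, $m_t-\nabla f(a_j)$ and $g_t^*-m_t$ in turn. Note that $\tr W_t=1$, $W_t\succeq I/(2d)$ and $X_t\preceq2W_t$.

\emph{(1) Error in the continuation values.} By Lemma~\ref{l:trace}, $\tr C_t\le L$ for all $t$, except with probability $d^22^{-n}\le n^22^{-n}/4\le1/n$. On this event,
\[
\tr(X_tB_t)\le2\tr(W_tB_t)=2\tr C_t\le2L,\qquad \|B_t\|_F\le\tr B_t\le2dL .
\]
Let $\alpha=1/(2d^2L)$, and let $X=vv^T$ for a unit vector $v$. Projection onto $\mathcal D$ is nonexpansive, so
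\[
\|X_{t+1}-X\|_F^2\le\|X_t-X\|_F^2-2\alpha\tr\big((X-X_t)B_t\big)+\alpha^2(2dL)^2 .
\]
Summing over $t$ and using $\|X_1-X\|_F\le1$ gives
\[
\sum_t\tr\big((X-X_t)B_t\big)\le\frac1{2\alpha}+2\alpha d^4L^2=2d^2L .
\]
Therefore $d^{-2}\sum_tv^TB_tv\le4L$ for every unit $v$. In round $t$, the Cauchy--Schwarz inequality gives
\[
v^T(g_t-g_t^*)=\frac1\nu\sum_x\frac{n_x}n\big(U(x)-U^*(x)\big)\,v^TW_t^{-1/2}\bar Z_x\le\frac\eta\nu\sqrt{v^TB_tv}.
\]
By Jensen's inequality, $\|d^{-2}\sum_t(g_t-g_t^*)\|\le2\eta\sqrt L/\nu$.

\emph{(2) Smoothing bias.} The function $\tilde f=f\circ\Pi_\cA$ is $3\kappa$-Lipschitz on $\R^d$. Gaussian integration by parts gives $m_t=\E_Z\nabla\tilde f(a_j+\nu W_t^{1/2}Z)$. If $\|u\|<1$, then $a_j+u$ is interior to $\cA$, and $\|\nabla\tilde f(a_j+u)-\nabla f(a_j)\|\le\kappa\|u\|$. For almost every other $u$, this difference is at most $3\kappa+2\kappa\le5\kappa\|u\|$. Since $\E\|W_t^{1/2}Z\|\le1$, we obtain $\|m_t-\nabla f(a_j)\|\le5\kappa\nu$.

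\emph{(3) Noise.} The vectors $g_t^*-m_t$ are martingale differences. Each is an average of $n$ conditionally independent centered terms. By \eqref{eq:mom} and $\tr W_t^{-1}\le2d^2$, we have $\E\|g_t^*-m_t\|^2\le72\kappa^2d^2/(n\nu^2)$. Their average over $t$ thus has second moment at most $72\kappa^2/(n\nu^2)$. Its norm exceeds $\eta/\nu$ with probability at most $72\kappa^2/(n\eta^2)$.

Outside the two failure events, the error is at most $5\kappa\nu+3\eta\sqrt L/\nu=8(\kappa\eta\sqrt L)^{1/2}$. \hfill$\Box$

\medskip
\textbf{Proof of Proposition~\ref{prop}.} Put $\xi=(\kappa\eta\sqrt L)^{1/2}$, and suppose that the bound of Lemma~\ref{l:grad} holds in all $J$ iterations. The Jacobian of $a\mapsto a+\nabla f(a)/\kappa$ has norm at most $1-1/\kappa$. This map fixes $a^*\in\mathcal B$. Hence
\[
\|a_{j+1}-a^*\|\le(1-1/\kappa)\|a_j-a^*\|+8\xi/\kappa ,
\]
and $\|\hat a-a^*\|\le e^{-J/\kappa}+8\xi\le9\xi$. By smoothness, $f(a^*)-f(\hat a)\le\frac{81}2\kappa^2\sqrt L\,\eta$.

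By \eqref{eq:mom} and Chebyshev's inequality, the final average of $R+U^*(s')$ is within $\eta$ of $f(\hat a)$, except with probability $4/(n\eta^2)$. This average is also within $\eta$ of $\hat v$. Thus $|\hat v-f(a^*)|\le(\frac{81}2\kappa^2\sqrt L+2)\eta\le\Lambda\eta$. The total failure probability is at most $77\kappa^2J/(n\eta^2)\le\delta$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:up}}

We have $\Lambda\eta_{h+1}=\eta_h$. Apply Proposition~\ref{prop} backward in $h$, conditionally on the earlier calls. With probability at least $2/3$, for all $h$ and $s$,
\[
|\hat V_h(s)-V_h^*(s)|\le\eta_h,\qquad V_h^*(s)-Q_h^*(s,\hat\pi_h(s))\le\eta_h .
\]
Then $\|V_h^*-V_h^{\hat\pi}\|_\infty\le\eta_h+\|V_{h+1}^*-V_{h+1}^{\hat\pi}\|_\infty$, so $\hat\pi$ loses at most $\sum_h\eta_h\le\epsilon$.

Each of the $SH$ calls makes $(Jd^2+1)n$ queries and has $\eta\ge\epsilon\Lambda^{-H}/2$. In every call, therefore, $J\le C_\kappa H\ln\Lambda\,\ln(2/\epsilon)$ and $n\le Sd+C_\kappa JSH\Lambda^{2H}\epsilon^{-2}$. The total is at most
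\[
C_\kappa S^2d^3H^4(\ln\Lambda)^2\Lambda^{2H}\epsilon^{-2}\ln^2(2/\epsilon).
\]
The claim follows from $H^4\le16^H$ and $\ln\Lambda\le\Lambda$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:low}}

We construct the transition, then the action value of one stage, and then the MDP. The class grows with $\kappa$, so we may assume $\kappa\le2$. Put $\mu=(1+\kappa)/2\le3/2$. Let $m$ be the largest odd integer not exceeding $\frac12\log_2S$. For large $S$, we have $\frac12\ln S\le m\le\ln S$.

For $y\in[-1,1]^m$, let $\Maj(y)$ be the expected majority of $m$ independent signs with means $y_1,\dots,y_m$. It is affine in each coordinate. Each partial derivative equals the probability that the other $m-1$ signs are tied. Hence $\phi(z)=\Maj(z,\dots,z)$ satisfies
\[
\phi'(z)=k(1-z^2)^{(m-1)/2},\qquad k=m\binom{m-1}{(m-1)/2}2^{1-m}\ge\sqrt{m/2}.
\]
Let $\psi(z)=\phi(z)/k-z$. Then $\psi(0)=\psi'(0)=0$, and on $[-1,1]$,
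\begin{equation}\label{eq:psi}
|\psi''(z)|\le m|z|,\qquad|\psi'(z)|\le mz^2/2,\qquad|\psi(z)|\le m|z|^3/6 .
\end{equation}
Write $\bar x$ for the mean of the coordinates of $x\in\R^D$. The next lemma uses the sampling argument of \citet{newman} to keep the state space small.

\begin{lemma}[Few tuples suffice]\label{l:tuples}
Let $\zeta=1/(2m^2D^2)$. There is a list $\mathcal E$ of $16(mD)^5$ tuples in $\{1,\dots,D\}^m$ such that the functions
\[
M(x)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\Maj(x_{e_1},\dots,x_{e_m}),\qquad \Delta(x)=M(x)-\phi(\bar x)
\]
satisfy $|\Delta|\le\zeta$, $|\partial_i\Delta|\le m\zeta$ and $|\partial_i\partial_j\Delta|\le m^2\zeta$ on $[-1,1]^D$.
\end{lemma}

\textbf{Proof of Lemma~\ref{l:tuples}.} Draw the tuples independently and uniformly. For $x^1,\dots,x^m\in[-1,1]^D$, let
\[
F(x^1,\dots,x^m)=\frac1{|\mathcal E|}\sum_{e}\Maj(x^1_{e_1},\dots,x^m_{e_m})-\Maj(\bar x^1,\dots,\bar x^m).
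\]
At each of the $2^{mD}$ vertices, $F$ is a centered average of independent signs. By Hoeffding's inequality, $|F|>\zeta$ there with probability at most $2e^{-|\mathcal E|\zeta^2/2}=2e^{-2mD}$. So some list has $|F|\le\zeta$ at all vertices.

The function $F$ is affine in each of its $mD$ variables. Hence $|F|\le\zeta$ on the whole cube. Differentiating in one variable gives half the difference of two values, so all partial derivatives of $F$ are also bounded by $\zeta$. Now apply the chain rule to $\Delta(x)=F(x,\dots,x)$. \hfill$\Box$

\medskip
\textbf{The transition.} The states are the pairs $(e,\sigma)\in\mathcal E\times\{\pm1\}^m$. Their number is at most $16m^5S^{5/11}S^{1/2}$, which is at most $S$ for large $S$. We add copies of one state, never entered, to reach exactly $S$. The initial state is arbitrary. For $b\in\R^d$, the distribution $p(\cdot|b)$ draws $e$ uniformly and then draws independent signs $\sigma_j$ with means $\sin(\sqrt D\,b_{e_j})$.

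For $\theta\in\{\pm1\}^D$, define
\[
x_\theta(b)=\big(\theta_i\sin(\sqrt D\,b_i)\big)_{i\le D},\quad z_\theta(b)=\overline{x_\theta(b)},\quad w_\theta(e,\sigma)=\Maj(\theta_{e_1}\sigma_1,\dots,\theta_{e_m}\sigma_m).
\]
Then $w_\theta$ takes values in $\{\pm1\}$, and
\begin{equation}\label{eq:mean}
\E_{s'\sim p(\cdot|b)}\,w_\theta(s')=M(x_\theta(b)).
\end{equation}
Call $b$ \emph{aligned} with $\theta$ if $|z_\theta(b)|>1/m$. For fixed $b$ and uniform $\theta$, Hoeffding's inequality gives
\begin{equation}\label{eq:rare}
\Pr(b\text{ is aligned with }\theta)\le2e^{-D/(2m^2)}.
\end{equation}

\textbf{The action value.} Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\rho\in(0,1)$ and $w\in[-1,1]$, with $x=x_\theta(b)$ and $z=z_\theta(b)$, let
\[
\Phi_w(b)=-\frac\mu2\|b\|^2+\rho\Big(z+\chi(mz)\psi(z)+\frac{\Delta(x)}k\Big)+\rho^3w\big(1-\chi(8z/\rho)\big).
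\]

\begin{lemma}[Properties of $\Phi_w$]\label{l:phi}
There is $\rho\le1/32$, depending only on $\kappa$, such that the following hold for all $\theta$ and $w$ when $m\ge16/\rho$.
\begin{description}
\item[(1)] $-\kappa I\preceq\nabla^2\Phi_w\preceq-I$ on $\R^d$.
\item[(2)] The maximum of $\Phi_w$ is attained in the unit ball and equals $v_0+\rho^3w$, where $v_0$ depends on neither $\theta$ nor $w$.
\item[(3)] If $b$ is not aligned, then $\Phi_w(b)=-\frac\mu2\|b\|^2+\frac\rho kM(x_\theta(b))$ and $\Phi_w(b)\le\max\Phi_w-\rho^2/5$.
\end{description}
\end{lemma}

\textbf{Proof of Lemma~\ref{l:phi}.}
\begin{description}
\item[(1)] The gradient of $z_\theta$ has norm at most one, and its Hessian is diagonal with entries in $[-1,1]$. So for a scalar function $g$, the Hessian of $g\circ z_\theta$ has norm at most $\sup|g'|+\sup|g''|$. The function $\chi(mz)\psi(z)$ vanishes for $|z|\ge2/m$. By \eqref{eq:psi}, its first two derivatives are bounded by an absolute constant. Those of $\rho^3w(1-\chi(8z/\rho))$ are bounded by an absolute constant times $\rho$. By Lemma~\ref{l:tuples}, the Hessian of $\Delta\circ x_\theta$ has norm at most $D^2m^2\zeta+Dm\zeta\le1$. Thus $\|\nabla^2\Phi_w+\mu I\|\le C_0\rho$ for an absolute constant $C_0$. Take $\rho=\min\{1/32,(\kappa-1)/(2C_0)\}$.

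\item[(2)] By \eqref{eq:psi} and Lemma~\ref{l:tuples}, $|\chi(mz)\psi(z)|+|\Delta|/k\le2/m^2\le\rho^2/128$. Hence
\begin{equation}\label{eq:approx}
\Big|\Phi_0(b)+\frac\mu2\|b\|^2-\rho z_\theta(b)\Big|\le\frac{\rho^3}{128}.
\end{equation}
Let $b^*$ maximize $\Phi_0$, and let $v_0=\Phi_0(b^*)$. The substitution $b_i\mapsto\theta_ib_i$ shows that $v_0$ does not depend on $\theta$. At $b=\rho\theta/(\mu\sqrt D)$, padded with zeros, we have $z_\theta(b)=\sin(\rho/\mu)$. Therefore
\[
v_0\ge\frac{\rho^2}{2\mu}-\frac{\rho^4}6-\frac{\rho^3}{128}\ge0.3\rho^2 .
\]
Now \eqref{eq:approx} gives $z_\theta(b^*)>\rho/4$ and $\|b^*\|^2\le4\rho<1$. Near $b^*$, we thus have $\Phi_w=\Phi_0+\rho^3w$. So $b^*$ is a critical point of the concave function $\Phi_w$, and the claim follows.

\item[(3)] If $|z|\le1/m\le\rho/16$, then $\chi(mz)=\chi(8z/\rho)=1$. The formula follows from $z+\psi(z)+\Delta(x)/k=M(x)/k$. By \eqref{eq:approx}, $\Phi_w(b)=\Phi_0(b)\le\rho^2/16+\rho^3/128$. Also $\max\Phi_w\ge0.3\rho^2-\rho^3$. The difference is at least $\rho^2/5$. \hfill$\Box$
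\end{description}

\textbf{Proof of Theorem~\ref{thm:low}.} Take $S$ large enough that $m\ge16/\rho$ and $\rho^2k\ge1$, and let $\epsilon\le\rho^2/20$. Put
\[
\lambda_h=\frac{20\epsilon}{\rho^2}(\rho^2k)^{1-h}\le1 .
\]
At stage $h$, write $b=a/\sqrt{\lambda_h}$. The MDP $\mathcal M_\theta$ has transitions $p(\cdot|b)$, standard Gaussian reward noise, and mean rewards
\begin{align*}
r_h(s,a)&=\lambda_h\Big(\Phi_{w_\theta(s)}(b)-v_0-\frac\rho kM(x_\theta(b))\Big)\qquad(h<H),\\
r_H(s,a)&=-\frac\mu2\|a\|^2+\rho^3\lambda_Hw_\theta(s).
\end{align*}
We claim that $V_h^*=\rho^3\lambda_hw_\theta$. This is clear for $h=H$. If it holds for $h+1$, then by \eqref{eq:mean} the expected continuation value is $\rho^3\lambda_{h+1}M(x_\theta(b))=\lambda_h\frac\rho kM(x_\theta(b))$. Hence
\[
Q_h^*(s,a)=\lambda_h\big(\Phi_{w_\theta(s)}(a/\sqrt{\lambda_h})-v_0\big).
\]
Lemma~\ref{l:phi} gives the claim for $h$, and it also gives Assumptions~\ref{a1}--\ref{a3}.

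Consider an algorithm that succeeds with $N$ queries. After it stops, draw $\hat a\sim\hat\pi_1(s_1)$ and regard $\hat a$ as one more query at stage one. Let $A_\theta$ be the event that, for some query at a stage $h<H$, the vector $b$ is aligned with $\theta$. By Lemma~\ref{l:phi}(3), an unaligned first action loses at least $\lambda_1\rho^2/5=4\epsilon$. An $\epsilon$-optimal policy therefore plays an aligned action with probability at least $3/4$. So $A_\theta$ has probability at least $1/2$ in $\mathcal M_\theta$.

Let $\mathcal M'_\theta$ be obtained by replacing $r_h$ with $-\frac\mu2\|a\|^2-\lambda_hv_0$ for all $h<H$. By Lemma~\ref{l:phi}(3), the runs in $\mathcal M_\theta$ and $\mathcal M'_\theta$ can be coupled to agree until the first aligned query. Thus $A_\theta$ has the same probability in both.

Let $\mathcal M_0$ be obtained from $\mathcal M'_\theta$ by also replacing $r_H$ with $-\frac\mu2\|a\|^2$. It does not depend on $\theta$. By the chain rule, the Kullback--Leibler divergence between the runs in $\mathcal M_0$ and $\mathcal M'_\theta$ is at most $N(\rho^3\lambda_H)^2/2$. Apply Pinsker's inequality, average over $\theta$, and use \eqref{eq:rare} under $\mathcal M_0$:
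\[
\frac12\le2(N+1)e^{-D/(2m^2)}+\frac12\sqrt N\rho^3\lambda_H .
\]
One of the two terms is at least $1/4$. In the first case, $N+1\ge\frac18e^{D/(2\ln^2S)}$. In the second case,
\[
N\ge\frac{(\rho^4k^2)^{H-1}}{1600\rho^2\epsilon^2}\ge\frac1{8\epsilon^2}\Big(\frac{\rho^4\ln S}4\Big)^{H-1}.
\]
All these models have the same transitions, so the bound holds when the transitions are known. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:disc}}

\textbf{(1)} Start from $\hat V_0=0$, and perform $I_0=\lceil\log_2(2/\epsilon)\rceil$ sweeps. In sweep $i=0,\dots,I_0-1$, run Algorithm~\ref{alg:one} at every state with $U=\gamma\hat V_i$, $\eta=2^{-i}/(2\Lambda)$ and $\delta=1/(3SI_0)$. Let $\hat V_{i+1}$ collect the returned values.

If $\|\hat V_i-V^*\|_\infty\le2^{-i}$, then $\|U-\gamma V^*\|_\infty\le\eta$. The proof of Proposition~\ref{prop}, with $U^*=\gamma V^*$, then shows that the new values and actions have error at most $2^{-i-1}$. With probability at least $2/3$, this holds in all sweeps. The last actions lose at most $\epsilon/2$ in $Q^*$, so their policy loses at most $\epsilon/(2(1-\gamma))\le\epsilon$. There are $SI_0$ calls, each with $\eta\ge\epsilon/(4\Lambda)$ and $(Jd^2+1)n$ queries, which gives the stated count.

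\textbf{(2)} Use the states and functions from the proof of Theorem~\ref{thm:low}. For a large enough $C_\kappa$, we have $\alpha:=1/(\gamma\rho^2k)\le1$. Define
\[
P(\cdot|s,a)=\alpha\,p(\cdot|a)+(1-\alpha)\,p(\cdot|0),\qquad r(s,a)=\Phi_{w_\theta(s)}(a)-v_0-\frac\rho kM(x_\theta(a)).
\]
Let $V=\rho^3w_\theta$. Since $M(0)=0$, equation \eqref{eq:mean} gives $r(s,a)+\gamma\E V(s')=\Phi_{w_\theta(s)}(a)-v_0$. By Lemma~\ref{l:phi}(2), the maximum of this expression over $a$ is $V(s)$. The Bellman optimality operator has a unique fixed point, so $V^*=V$, and the assumptions hold.

For $\epsilon\le\rho^2/20$, the previous argument shows that some query, or the final action, is aligned with probability at least $1/2$. At unaligned actions the reward is $-\frac\mu2\|a\|^2-v_0$, which does not depend on $\theta$. Couple the run with the model that has this reward everywhere. Then \eqref{eq:rare} gives $1/2\le2(N+1)e^{-D/(2m^2)}$. \hfill$\Box$

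\subsection{Proof of Theorem~\ref{thm:online}}

\textbf{Proof of part (1).} We use Theorem 1 of \citet{fokkema}. For convex losses with values in $[0,1]$ on a convex body in $\R^d$, observed with conditionally subgaussian noise, it gives an algorithm whose regret after $T$ rounds is at most $d^{3.5}\sqrt T\,\mathrm{polylog}(T,d,1/\delta)$ with probability $1-\delta$. For a fixed loss, the suboptimality of the average action is at most this quantity divided by $T$. We work in the affine hull of $\cA$.

Construct $\hat\pi$ backward, as in \citet{bagnell}. Once the stages after $h$ are fixed, $Q_h^{\hat\pi}(s,\cdot)$ is concave, and one rollout gives an unbiased sample of it in $[-H,H]$. After rescaling, polynomially many rollouts give an $(\epsilon/H)$-maximizer $\hat\pi_h(s)$ with probability $1-1/(3SH)$. If all calls succeed, then $\|V_h^*-V_h^{\hat\pi}\|_\infty\le\epsilon/H+\|V_{h+1}^*-V_{h+1}^{\hat\pi}\|_\infty$ for every $h$. \hfill$\Box$

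\medskip
For part (2), Lemma~\ref{l:res} describes the action set and Lemma~\ref{l:conc} verifies concavity. The notation below is local to this proof. Put
\[
n=24H,\qquad \ell=36n^9,\qquad d=n\ell,\qquad\tau=\frac1{3n^4}.
\]

\textbf{The action set.} Split $\{1,\dots,d\}$ into $\ell$ blocks of size $n$. For $j=1,\dots,2^n$, let $T_j$ contain one element of each block. Let $Y_j\in\R^d$ be the uniform distribution on $T_j$, let $\bar Y$ be the uniform distribution on $\{1,\dots,d\}$, and put $y_j=Y_j-\bar Y$. With $\langle x,y\rangle_*=\frac d{n-1}x^Ty$, we have
\[
\langle y_i,y_j\rangle_*=\frac{n|T_i\cap T_j|/\ell-1}{n-1},\qquad\langle y_j,y_j\rangle_*=1 .
\]
If the sets are chosen independently at random, Hoeffding's inequality shows that $|\langle y_i,y_j\rangle_*|>\tau$ has probability at most $2e^{-\ell\tau^2/2}=2e^{-2n}$ for $i\ne j$. There are fewer than $4^n/2$ pairs, so we can fix sets for which this never happens.

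Let $\cA$ be the convex hull of the $Y_j$. For $a\in\cA$, define
\[
t_j(a)=\big[\langle a-\bar Y,y_j\rangle_*-\tau\big]_+,\qquad v(a)=\frac{\bar Y}n+a-\bar Y-\sum_jt_j(a)y_j .
\]
Here $[x]_\pm=\max\{\pm x,0\}$. Each $t_j$ is convex.

\begin{lemma}[Small residual]\label{l:res}
For every $a\in\cA$:
\begin{description}
\item[(1)] $\sum_jt_j(a)\le1$, and at most $d+1$ of the numbers $t_j(a)$ are positive;
\item[(2)] $\|v(a)\|_1\le2/n$, and at most $d/n$ coordinates of $v(a)$ are negative.
\end{description}
\end{lemma}

\textbf{Proof of Lemma~\ref{l:res}.} By Carath\'eodory's theorem, $a=\sum_jc_jY_j$ for convex weights of which at most $d+1$ are positive. Since $|\langle a-\bar Y,y_j\rangle_*-c_j|\le\tau$, we have $[c_j-2\tau]_+\le t_j(a)\le c_j$. This proves (1).

Next, $u:=v(a)-\bar Y/n=\sum_j(c_j-t_j(a))y_j$. The coefficients lie in $[0,2\tau]$ and sum to at most one. Hence $\langle u,u\rangle_*\le2\tau+\tau$, and $d\|u\|^2\le3n\tau=n^{-3}$. It follows that $\|u\|_1\le n^{-3/2}$, so $\|v(a)\|_1\le2/n$. A negative coordinate of $v(a)$ requires $u_i<-1/(nd)$. There are at most $(nd)^2\|u\|^2\le d/n$ such coordinates. \hfill$\Box$

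\medskip
\textbf{The MDPs.} The states are $0,1,\dots,d$ and an absorbing state $\bot$ with zero reward. The initial state is $0$. Fix $\theta\in\{1,\dots,2^n\}$. Let $G(s)=1$ for $s\in T_\theta\cup\{0\}$ and $G(s)=0$ otherwise. Put $\beta=1-2/n$ and $b_h=6(H-h)/n\le1/4$. For $h<H$ and $s\ne\bot$, the MDP $\mathcal M_\theta$ has
\begin{align*}
P_h(i|s,a)&=[v_i(a)]_++\beta\,G(s)\,t_\theta(a)\,Y_{\theta,i}\qquad(i=1,\dots,d),\\
r_h(s,a)&=-\sum_i[v_i(a)]_--\Big(b_{h+1}+\frac4n\Big)\sum_jt_j(a)+\beta\,G(s)\,t_\theta(a)\,b_{h+1}.
\end{align*}
The remaining probability goes to $\bot$. The last reward is $r_H(s,a)=G(s)$. By Lemma~\ref{l:res}, the displayed probabilities sum to at most one, and $-1\le r_h\le0$ for $h<H$.

\begin{lemma}[Concavity for every policy]\label{l:conc}
For all $\pi$, $h$ and $s$, the function $Q_h^\pi(s,\cdot)$ is concave and takes values in $[-b_h,1]$. Moreover, $Q_h^\pi(s,a)\le2/n$ if $G(s)=0$, or if $h<H$ and $t_\theta(a)=0$.
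\end{lemma}

\textbf{Proof of Lemma~\ref{l:conc}.} The claims are immediate for $h=H$ and for $s=\bot$. Let $h<H$ and $s\neq\bot$, and assume the claims for $h+1$. Write $V=(V_{h+1}^\pi(i))_{i=1}^d$. Then $-b_{h+1}\le V_i\le1$ for all $i$, and $V_i\le2/n$ for $i\notin T_\theta$. The upper bounds on $Q_h^\pi$ follow from $r_h\le0$ and $\|v(a)\|_1\le2/n$.

Since $V_i\le1$, we have $V_i[x]_+-[x]_-=\min\{V_ix,x\}$ for every real $x$. Therefore
\begin{equation}\label{eq:Qpi}
Q_h^\pi(s,a)=\sum_i\min\{V_iv_i(a),v_i(a)\}-\Big(b_{h+1}+\frac4n\Big)\sum_jt_j(a)+\beta G(s)t_\theta(a)\big(b_{h+1}+V^TY_\theta\big).
\end{equation}
The three terms are at least $-2/n$, $-b_{h+1}-4/n$ and $0$, respectively. Hence $Q_h^\pi\ge-b_h$.

For concavity, fix $a_0\in\cA$. Put $W_i=1$ if $v_i(a_0)<0$, and $W_i=V_i$ otherwise. Replacing the first sum in \eqref{eq:Qpi} by $W^Tv(a)$ gives a function that is at least $Q_h^\pi(s,\cdot)$ on $\cA$ and equals it at $a_0$. By the definition of $v$, this function is an affine function minus $\sum_j\alpha_jt_j(a)$, where
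\[
\alpha_j=W^TY_j-W^T\bar Y+b_{h+1}+\frac4n-\beta G(s)\mathbf 1\{j=\theta\}\big(b_{h+1}+V^TY_\theta\big).
\]
All coordinates of $W$ are at most one. They exceed $2/n$ only on $T_\theta$, which has $d/n$ elements, and on the at most $d/n$ negative coordinates of $v(a_0)$. Thus $W^T\bar Y\le4/n$. Since also $W\ge V$ in every coordinate,
\[
\alpha_j\ge\big(1-\beta G(s)\mathbf 1\{j=\theta\}\big)\big(b_{h+1}+V^TY_j\big)\ge0 .
\]
So this upper bound is concave. As $a_0$ was arbitrary, $Q_h^\pi(s,\cdot)$ is a pointwise minimum of concave functions, and it is concave. \hfill$\Box$

\medskip
\textbf{Proof of part (2).} By Lemma~\ref{l:conc}, every $\mathcal M_\theta$ satisfies Assumption~\ref{a4}. We first show that $V_1^*(0)\ge1/2$. Consider the policy that always plays $Y_\theta$. At this action, $t_\theta=1-\tau$, the other $t_j$ vanish, and $v=\bar Y/n+\tau y_\theta\ge0$. From a state with $G=1$ and $h<H$, the reward is at least $-6/n$, and the next state has $G=1$ with probability at least $\beta(1-\tau)\ge1-3/n$. Let $g_h$ be the smallest value of this policy over states with $G=1$. All values lie in $[-1,1]$, so $g_h\ge g_{h+1}-12/n$. Since $g_H=1$, we get $g_1\ge1/2$.

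Suppose that an online algorithm succeeds with $K$ episodes, and draw $\hat a\sim\hat\pi_1(0)$. A $1/4$-optimal policy has value at least $1/4$. By Lemma~\ref{l:conc}, a first action with $t_\theta=0$ has value at most $2/n\le1/12$, and any action has value at most one. So $t_\theta(\hat a)>0$ with probability at least $\frac23\cdot\frac16=\frac19$.

Let $A_\theta$ be the event that $t_\theta$ is positive at some played action or at $\hat a$, or that some episode is not in $\bot$ at stage $H$. Let $\mathcal M_0$ be the MDP defined with $G\equiv0$, which does not depend on $\theta$. The runs in $\mathcal M_\theta$ and $\mathcal M_0$ can be coupled to agree until $A_\theta$ occurs. Hence $A_\theta$ has probability at least $1/9$ in $\mathcal M_0$, for every $\theta$.

In $\mathcal M_0$, every transition avoids $\bot$ with probability at most $2/n$. Averaging over $\theta$ and using Lemma~\ref{l:res}(1) gives
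\[
\frac19\le K(12H)^{1-H}+(KH+1)(d+1)2^{-24H}.
\]
Since $d=36(24H)^{10}$, the right side tends to zero as $H\to\infty$, uniformly over $K\le2^H$. So $K>2^H$ for all large $H$. \hfill$\Box$

\end{document}
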